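\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\enc}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fgan}{f_{\mathrm{GAN}}}

\title{The Exact Range of the $f$-GAN Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nock \textit{et al.} related the $f$-GAN game to a Bregman divergence between the parameters of deformed exponential families. Their identity involves an escort, a penalty and a loss that changes with the generator. It leaves open the underlying question: for a fixed $f$, which distortions can be the value of the game?

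We answer it for the Kullback-Leibler (KL) divergence and for every $f$-divergence of unbounded asymmetry. A distortion on an arbitrary set is the divergence between the members of a family of densities if and only if it is lower semicontinuous for some separable pseudometric whose square it dominates. For symmetric distortions, the criterion holds for every unbounded $f$-divergence. It covers all locally strongly convex Bregman generators, all squared separable metrics and the quantum relative entropy. We also determine the range of the game when an escort and a penalty are allowed, both for unbounded divergences and for the original GAN. Finally, we characterize the distortions between data distributions obtained by playing the game on encoded minibatches. The Wasserstein GAN is exactly such a game for every unbounded $f$-divergence. In dimension at least two, it is not one for any of the usual bounded divergences, whatever the encoding, escort or penalty.
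\end{abstract}

\section{Introduction}

The $f$-GAN game \cite{gan,fgan} fits one distribution to another by minimizing a variational form of an $f$-divergence. In 2017, Nock \textit{et al.} \cite{nock} asked what this game optimizes in parameter space. For KL and an exponential family, the classical answer is a Bregman divergence. They extended it to deformed exponential families with cumulant $C$, in the form
\begin{equation}\label{eqNOCK}
\boxed{f\text{-GAN}(\PP_\theta,\mathit{escort}(\PP_\vartheta)) = D_C(\theta\|\vartheta)+\mathrm{Penalty}(\vartheta)}\;.
\end{equation}
Three corrections separate eq. \eqref{eqNOCK} from the classical identity. The generator is replaced by its escort, a penalty is added, and $f$ varies with the generator's density at each observation. The motivation of \cite{nock} was broader: to connect $f$-GANs with methods that minimize a geometric distortion, such as moment matching or the Wasserstein GAN \cite{wgan}. Eq. \eqref{eqNOCK} does not reach transport costs, and it does not say whether its corrections are needed.

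Both issues belong to one inverse problem. Fix $f$. For which functions $D$ is there a family of distributions with
\begin{equation}\label{eqGOAL}
\boxed{f\text{-GAN}(\PP_\theta,\PP_\vartheta) = D(\theta,\vartheta)\quad\text{for all }\theta,\vartheta}\;?
\end{equation}
Earlier work treats restricted versions. Exponential families yield the regular Bregman divergences \cite{banerjee}. On the simplex in its own coordinates, the multiples of KL are the only $f$-divergences that are Bregman \cite{amari,jiao}. L\^e \cite{le} showed that every compact statistical manifold is a statistical model, which prescribes a smooth divergence to third order along the diagonal. Harremo\"es and Vajda \cite{hv} found the joint range of two $f$-divergences, which settles the case of two parameter values. The Hellinger and Jensen-Shannon divergences are squared Hilbert distances \cite{ft}, so they obey Schoenberg's inequalities \cite{schoenberg}. We know of no earlier counterpart of Schoenberg's characterization for KL.\\

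\noindent\textbf{Our first contribution} is such a characterization. Let $D$ be a function with values in $[0,\infty]$ that vanishes on the diagonal of an arbitrary set. For KL and families of densities,
\begin{equation}\label{eqCRIT}
\boxed{\begin{array}{c}\text{eq. \eqref{eqGOAL} has a solution if and only if, for some separable}\\
\text{pseudometric $\rho$, $D$ is lower semicontinuous and $D\geq\rho^2$}\end{array}}\;.
\end{equation}
There is no assumption of smoothness, convexity, compactness or finite dimension. We identify all $f$ for which this criterion is correct, and all $f$ for which it is correct on symmetric $D$.\\

\noindent\textbf{Our second contribution} determines what an escort and a penalty add:
\begin{itemize}
\item[(a)] for an unbounded divergence, they remove exactly the condition $D\geq\rho^2$;
\item[(b)] for the original GAN, they give exactly the inner products of bounded families of Hilbert space vectors. Bregman divergences on compact sets are among these, and for them the penalty cannot be removed.
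\end{itemize}

\noindent\textbf{Our last contribution} concerns games played on data. We characterize the distortions $D$ for which one randomized map $\enc$, applied to real and fake minibatches alike, makes the value of the game equal to $D$. In particular, for every unbounded $f$-divergence there is an encoder with
\begin{equation}\label{eqWASS}
\boxed{f\text{-GAN}(\enc\PP,\enc\QQ)=W_1(\PP,\QQ)\quad\text{for all $\PP,\QQ$ on $[0,1]^d$}}\;.
\end{equation}
For $d\geq2$, we prove that this fails for the original GAN and all the usual bounded divergences, even with two unrelated encodings and a penalty.

These results concern the value of the game with an unrestricted discriminator. Our constructions use rare events with very large density ratios, and we do not propose them as training algorithms. Section \ref{secCONS} shows that eq. \eqref{eqWASS} forces unbounded ratios.

Section \ref{secDEF} gives definitions, and Sections \ref{secMAIN}, \ref{secPEN} and \ref{secCONS} present the three contributions. An Appendix follows the conclusion and contains the proofs.

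\section{Definitions}\label{secDEF}

Throughout, $f:(0,\infty)\to\RR$ is convex and $C^2$ near $1$, with $f(1)=0$ and $f''(1)>0$. Subtracting $f'(1)(t-1)$ does not change the divergence between distributions, so we assume $f\geq0$. Let $\varphi(x,y)=yf(x/y)$, extended to $[0,\infty)^2$ as its lower semicontinuous (l.s.c.) envelope. If $\PP,\QQ$ have densities $P,Q$ with respect to $\mu$, then
\[
I_f(\PP\|\QQ)=\int\varphi(P,Q)\,d\mu=\sup_T\big\{\EE_{\PP}[T]-\EE_{\QQ}[f^\star(T)]\big\}.
\]
The right-hand side is the value of the $f$-GAN game \cite{nwj,fgan}, so we work with $I_f$ from now on. The original GAN has $\fgan(t)=t\log t-(t+1)\log(t+1)+2\log2$ before normalization. The Bregman divergence of a differentiable convex $C$ is
\[
D_C(\theta\|\vartheta)=C(\theta)-C(\vartheta)-(\theta-\vartheta)^\top\nabla C(\vartheta).
\]

For $t\geq1$, let $A(t)=f(t)/t$, $B(t)=f(1/t)$ and $G=A+B$. These functions are continuous, non-decreasing, and positive for $t>1$. They measure the two orientations of a density ratio:
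\begin{equation}\label{eqAB}
\varphi(x,y)=xA(x/y),\qquad\varphi(y,x)=xB(x/y)\qquad(x\geq y>0).
\end{equation}

\begin{definition}\label{defF}
The function $f$ is \textbf{unbounded} if $G(t)\to\infty$, that is, if $I_f$ is unbounded. It is \textbf{one-sided} if $A/B$ or $B/A$ is unbounded on $[2,\infty)$. It is \textbf{saturating}, with exponent $\eta\in(0,1/2]$, if the measure $\nu=f''$ satisfies
\[
\int_0^\infty\min\{s^\eta,s^{1-\eta}\}\,\nu(ds)<\infty.
\]
\end{definition}
A one-sided $f$ is unbounded. A saturating $f$ has a bounded divergence, by eq. \eqref{eqREP} below. Table \ref{tabF} classifies the usual choices.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l}\hline\hline
Divergence & Behaviour & Class\\\hline
KL & $A\sim\log t$, $B\to1$ & one-sided\\
Reverse KL & $A\to1$, $B\sim\log t$ & one-sided\\
Pearson $\chi^2$ & $A\sim t$, $B\to1$ & one-sided\\
Neyman $\chi^2$ & $A\to1$, $B\sim t$ & one-sided\\
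Jeffreys & $A=B\sim\log t$ & unbounded, not one-sided\\
Original GAN & $f''(s)=1/(s+s^2)$ & saturating, $\eta=1/2$\\
$\alpha\in(0,1)$, Hellinger & $f''(s)\propto s^{\alpha-2}$ & saturating, $\eta<\min\{\alpha,1-\alpha\}$\\\hline\hline
\end{tabular}
\caption{Usual $f$-divergences and Definition \ref{defF}.}\label{tabF}
\end{table}

\begin{definition}\label{defREAL}
A \textbf{distortion} on a set $\Theta$ is a function $D:\Theta^2\to[0,\infty]$ that vanishes on the diagonal. A \textbf{realization} of $D$ is a family $(\PP_\theta)$ with $I_f(\PP_\theta\|\PP_\vartheta)=D(\theta,\vartheta)$ for all $\theta,\vartheta$. A \textbf{penalized realization} consists of two families, a constant $c>0$ and a function $J:\Theta\to\RR$ with
\begin{equation}\label{eqPEN}
I_f(\PP_\theta\|\QQ_\vartheta)=c\,D(\theta,\vartheta)+J(\vartheta)\qquad\text{for all }\theta,\vartheta.
\end{equation}
In both cases, the distributions must have densities with respect to one $\sigma$-finite measure on a countably generated measurable space.
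\end{definition}
Eq. \eqref{eqPEN} has the shape of eq. \eqref{eqNOCK}, with $f$ fixed and with any family allowed in place of the escorts.

\begin{definition}
A distortion $D$ is \textbf{anchored} if there is a separable pseudometric $\rho$ on $\Theta$, called an anchor, such that $D\geq\rho^2$ and $D$ is jointly l.s.c. for $\rho$.
\end{definition}

\section{The distortions computed by the $f$-GAN game}\label{secMAIN}

\noindent\textbf{The characterization} --- The following is our main result.

\begin{theorem}\label{thMAIN}
Let $D$ be a distortion on any set.
\begin{itemize}
\item[(i)] For every $f$, if $D$ has a realization then $D$ is anchored.
\item[(ii)] If $f$ is one-sided and $D$ is anchored, then $D$ has a realization by distributions of full support on a countable set.
\item[(iii)] If $f$ is unbounded and $D$ is anchored and symmetric, then $D$ has a realization by positive densities on $\RR$.
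\end{itemize}
\end{theorem}
\noindent(Proof in Appendix, Section \ref{pMAIN}) Part (iii) does not require $I_f$ to be symmetric.

The construction uses outcomes whose probability, as a function of $\theta$, has a peak over one region $U$, a deep well over another region $V$, and a low plateau elsewhere. Such an outcome has negligible mass and still contributes a divergence of order one on $U\times V$. On a continuum, the difficulty is that the slopes also contribute, including near the diagonal where $D$ vanishes. We make that error an arbitrarily small multiple of $\rho^2$, which the anchor absorbs. The remainder is again anchored, and we iterate. The scheme of repeatedly adding positive pieces to a strictly short approximation comes from Nash \cite{nash}.

The hypotheses on $f$ cannot be weakened, even for Bregman divergences on $\RR$.

\begin{lemma}\label{lemSHARP}
If $f$ is not one-sided, the Bregman divergence of $C=\exp$ has no realization. If $f$ is not unbounded, $(\theta-\vartheta)^2$ has none.
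\end{lemma}
\noindent(Proof in Appendix, Section \ref{pCOR}) Both distortions are anchored, as the proof of Corollary \ref{corEX} shows. Hence criterion \eqref{eqCRIT} is correct exactly for one-sided $f$, and it is correct on symmetric distortions exactly for unbounded $f$.\\

\noindent\textbf{An intrinsic test} --- For continuous distortions, there is no need to guess the anchor. Let
\[
\rho_D(\theta,\vartheta)=\inf\sum_{i=1}^n\sqrt{\min\{D(\theta_{i-1},\theta_i),D(\theta_i,\theta_{i-1})\}},
\]
where the infimum is over all finite chains $\theta=\theta_0,\dots,\theta_n=\vartheta$.

\begin{corollary}\label{corCHAIN}
Let $f$ be one-sided, let $\Theta$ be compact metrizable, and let $D$ be a continuous distortion that is positive off the diagonal. Then $D$ has a realization if and only if $\rho_D$ is positive off the diagonal.
\end{corollary}
\noindent(Proof in Appendix, Section \ref{pCOR}) In this setting, KL obeys only one constraint: two distinct distributions cannot be joined by chains along which $\sum\sqrt{\mathrm{KL}}$ is arbitrarily small. For example, $|\theta-\vartheta|^p$ on $[0,1]$, with $p>0$, is a KL divergence exactly when $p\leq2$.\\

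\noindent\textbf{Bregman, metric and quantum distortions} --- The criterion is easy to verify in the following cases.

\begin{corollary}\label{corEX}
For one-sided $f$, each of the following has a realization on a countable set:
\begin{itemize}
\item[(i)] $D_C$, for any differentiable, locally strongly convex $C$ on an open convex subset of $\RR^d$;
\item[(ii)] the squared distance of any separable metric space;
\item[(iii)] the quantum relative entropy on the density operators of a separable Hilbert space.
\end{itemize}
\end{corollary}
\noindent(Proof in Appendix, Section \ref{pCOR}) By (i), the Bregman divergence in eq. \eqref{eqNOCK} is the value of an ordinary KL game whenever the cumulant has a continuous positive definite Hessian. The family has to change, and Section \ref{secDEFORMED} shows that the change can be small.

\section{The range of the game with escorts and penalties}\label{secPEN}

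We now turn to eq. \eqref{eqPEN}. Its range depends sharply on $f$.

\begin{theorem}\label{thPEN}
Let $D$ be a distortion on any set.
\begin{itemize}
\item[(i)] Let $f$ be unbounded. Then $D$ has a penalized realization if and only if it is l.s.c. for some separable pseudometric. One can then take $c=1$ and $J$ equal to any positive constant.
\item[(ii)] Let $f$ be saturating with exponent $1/2$, as is $\fgan$. Then $D$ has a penalized realization if and only if $D(\theta,\vartheta)=\langle x_\theta,y_\vartheta\rangle$ for two bounded families in a separable Hilbert space. This condition is sufficient for every $f$.
\end{itemize}
\end{theorem}
\noindent(Proof in Appendix, Section \ref{pPEN}) Sufficiency in (ii) uses Krivine's proof of Grothendieck's inequality \cite{krivine,alonnaor}.

On a compact subset of its open domain, $D_C$ is an inner product of bounded vectors in $\RR^{d+2}$. So the original GAN does satisfy an identity of the shape of eq. \eqref{eqNOCK}, with $f$ fixed. Here the penalty is necessary.

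\begin{lemma}\label{lemJS}
Let $f=\fgan$ and let $C$ be strictly convex and differentiable. In a penalized realization of $D_C$, the function $J$ cannot vanish on a non-degenerate segment.
\end{lemma}
\noindent(Proof in Appendix, Section \ref{pPEN})

\section{Consequences for generative learning}\label{secCONS}

\subsection{Deformed exponential families without escort or penalty}\label{secDEFORMED}

A generator should also resemble a given model. The next Theorem says which models are limits of exact solutions of eq. \eqref{eqGOAL}. We measure the distance between two families by $\sup_\theta\|P_\theta-P'_\theta\|_1$.

\begin{theorem}\label{thAPPROX}
Let $f$ be one-sided, and let $D$ be anchored by a metric $\rho$ for which $\Theta$ is compact. Let $(P_\theta)$ be probability densities depending continuously on $\theta$ in $L^1(\mu)$, with $\mu$ atomless.
\begin{itemize}
\item[(i)] The family is a limit of realizations of $D$ in $L^1(\mu)$ if and only if $I_f(\PP_\theta\|\PP_\vartheta)\leq D(\theta,\vartheta)$ for all $\theta,\vartheta$.
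\item[(ii)] For every $\eps>0$ and all sufficiently large $\lambda$, the family is within $\eps$ of a realization of $\lambda D$.
\end{itemize}
\end{theorem}
\noindent(Proof in Appendix, Section \ref{pAPPROX}) Consider a deformed exponential family $P_\theta(x)=\exp_\chi(\phi(x)^\top\theta-C(\theta))$ over an atomless measure, with $C$ as in Corollary \ref{corEX}(i). It is $L^1$-continuous by Scheff\'e's lemma. On any compact set of parameters, an arbitrarily small perturbation $(\PP'_\theta)$ of it therefore satisfies, for some constant $\lambda$,
\[
f\text{-GAN}(\PP'_\theta,\PP'_\vartheta)=\lambda\,D_C(\theta\|\vartheta).
\]

\subsection{How to play a geometric game as an $f$-GAN game}

Let $\XX$ be a compact metric space, and let $\mathcal P(\XX)$ be its set of distributions with the weak topology. In a GAN, these distributions are accessible only through samples. We therefore ask for realizations that can be sampled from the data. Discriminators that see several observations at once already appear in \cite{salimans,pacgan}.

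\begin{definition}
An \textbf{encoder} $\enc$ consists of a distribution $(\pi_n)_{n\geq1}$ of batch sizes and weakly continuous Markov kernels $K_n$ from $\XX^n$ to one Polish space. Its output on $\PP$ is $\enc\PP=\sum_n\pi_nK_n\PP^{\otimes n}$.
\end{definition}

\begin{theorem}\label{thENC}
Let $D$ be a distortion on $\mathcal P(\XX)$ that is positive off the diagonal. Suppose that $f$ is one-sided, or that $f$ is unbounded and $D$ is symmetric. There is an encoder with
\[
I_f(\enc\PP\|\enc\QQ)=D(\PP,\QQ)\qquad\text{for all }\PP,\QQ\in\mathcal P(\XX)
\]
if and only if $D$ is weakly l.s.c. and $D\geq\rho^2$ for some metric $\rho$ that induces the weak topology.
\end{theorem}
\noindent(Proof in Appendix, Section \ref{pENC}) The sampling step adapts the Bernoulli factory of Keane and O'Brien \cite{ko}.

The Wasserstein distances $W_p$, $1\leq p<\infty$, are bounded and induce the weak topology. So the Theorem applies to $W_p$ and $W_p^2$, which gives eq. \eqref{eqWASS}. For the same reason it applies to the maximum mean discrepancy of a continuous characteristic kernel, and to its square. For one-sided $f$, it also applies to $D=I_g$ for every $g$ as in Section \ref{secDEF}. Thus a single one-sided game can simulate all the others.

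Earlier links between $f$-divergences and transport interpolate between them by restricting the discriminator \cite{birrell}, or let the transport cost depend on the distributions \cite{ambrogioni}. Here $f$ and $\enc$ are fixed, and equality holds for all pairs, including mutually singular ones.

\subsection{Bounded games cannot compute transport costs}

\begin{theorem}\label{thNOGO}
Let $f$ be saturating, $d\geq2$, $1\leq p<\infty$ and $q>0$. Then $W_p^q$ has no penalized realization on $\mathcal P([0,1]^d)$. This already holds on the uniform distributions on $2r$ points, for any integer $r>2/\eta$.
\end{theorem}
\noindent(Proof in Appendix, Section \ref{pNOGO}) For the original GAN, ten points suffice. No regularity is assumed of the two families in eq. \eqref{eqPEN}. The obstruction is the kink of $W_p$ where the optimal matching changes. Metric non-embeddability results such as \cite{ns} do not apply, since two unrelated families define no metric embedding.

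The restriction $d\geq2$ is needed. On $[0,1]$, $W_2$ is the $L^2$ distance between quantile functions, so Theorem \ref{thPEN}(ii) applies to $W_2^2$. Theorems \ref{thENC} and \ref{thNOGO} together give the following.

\begin{corollary}
Let $d\geq2$ and let $f$ be unbounded or saturating, as is every entry of Table \ref{tabF}. An encoder satisfying eq. \eqref{eqWASS} up to a positive factor exists if and only if $f$ is unbounded.
\end{corollary}

\begin{remark}
Two costs of eq. \eqref{eqWASS} are unavoidable. First, suppose all density ratios lay in a fixed interval $[1/t,t]$. We could then replace $f$ by a function that is affine on each side of this interval, hence saturating. Theorem \ref{thNOGO} excludes this for $d\geq2$. Second, convexity and data processing give $\mathrm{KL}(\enc\PP\|\enc\QQ)\leq(\sum_nn\pi_n)\,\mathrm{KL}(\PP\|\QQ)$. Near the uniform distribution on two points, $W_1$ is linear in the difference of masses and KL is quadratic. So for KL the batch size, although almost surely finite, must have infinite mean.
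\end{remark}

\section{Conclusion}

For KL and all other one-sided divergences, we have determined exactly which distortions the $f$-GAN game can compute. They include Bregman divergences, moment matching losses and Wasserstein distances, with no escort or penalty. The original GAN is more limited: it reaches Bregman divergences only with a penalty, and it does not reach planar transport costs even with one.

Three cases remain open: the range without penalty of a bounded divergence, the non-symmetric part of that range for an unbounded $f$ that is not one-sided, and the validity of Theorem \ref{thNOGO} for bounded divergences that are not saturating.

\begin{thebibliography}{99}\small

\bibitem{alonnaor} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 35:787--803, 2006.

\bibitem{amari} S.-I. Amari. $\alpha$-divergence is unique, belonging to both $f$-divergence and Bregman divergence classes. \emph{IEEE Trans. IT}, 55:4925--4931, 2009.

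\bibitem{ambrogioni} L.~Ambrogioni, U.~G\"u\c{c}l\"u, Y.~G\"u\c{c}l\"ut\"urk, M.~Hinne, E.~Maris, and M.~van Gerven. Wasserstein variational inference. arXiv:1805.11284, 2018.

\bibitem{wgan} M.~Arjovsky, S.~Chintala, and L.~Bottou. Wasserstein GAN. arXiv:1701.07875, 2017.

\bibitem{banerjee} A.~Banerjee, S.~Merugu, I.~Dhillon, and J.~Ghosh. Clustering with Bregman divergences. \emph{JMLR}, 6:1705--1749, 2005.

\bibitem{birrell} J.~Birrell, P.~Dupuis, M.~Katsoulakis, Y.~Pantazis, and L.~Rey-Bellet. $(f,\Gamma)$-divergences: interpolating between $f$-divergences and integral probability metrics. arXiv:2011.05953, 2020.

\bibitem{ft} B.~Fuglede and F.~Tops{\o}e. Jensen-Shannon divergence and Hilbert space embedding. In \emph{ISIT}, 2004.

\bibitem{gan} I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville, and Y.~Bengio. Generative adversarial nets. In \emph{NIPS}, 2014.

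\bibitem{hv} P.~Harremo\"es and I.~Vajda. On pairs of $f$-divergences and their joint range. \emph{IEEE Trans. IT}, 57:3230--3235, 2011.

\bibitem{hormander} L.~H\"ormander. Oscillatory integrals and multipliers on $FL^p$. \emph{Ark. Mat.}, 11:1--11, 1973.

\bibitem{jiao} J.~Jiao, T.~Courtade, A.~No, K.~Venkat, and T.~Weissman. Information measures: the curious case of the binary alphabet. arXiv:1404.6810, 2014.

\bibitem{ko} M.~Keane and G.~O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.}, 4:213--219, 1994.

\bibitem{krivine} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Adv. Math.}, 31:16--30, 1979.

\bibitem{le} H.~V. L\^e. Monotone invariants and embeddings of statistical manifolds. arXiv:math/0506163, 2005.

\bibitem{lms} M.~Liero, A.~Mielke, and G.~Savar\'e. Optimal entropy-transport problems and a new Hellinger-Kantorovich distance between positive measures. \emph{Invent. Math.}, 211:969--1117, 2018.

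\bibitem{pacgan} Z.~Lin, A.~Khetan, G.~Fanti, and S.~Oh. PacGAN: the power of two samples in generative adversarial networks. In \emph{NeurIPS}, 2018.

\bibitem{ns} A.~Naor and G.~Schechtman. Planar earthmover is not in $L_1$. \emph{SIAM J. Comput.}, 37:804--826, 2007.

\bibitem{nash} J.~Nash. $C^1$ isometric imbeddings. \emph{Ann. Math.}, 60:383--396, 1954.

\bibitem{nwj} X.~Nguyen, M.~Wainwright, and M.~Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. IT}, 56:5847--5861, 2010.

\bibitem{nock} R.~Nock, Z.~Cranko, A.~K. Menon, L.~Qu, and R.~C. Williamson. $f$-GANs in an information geometric nutshell. arXiv:1707.04385, 2017.

\bibitem{fgan} S.~Nowozin, B.~Cseke, and R.~Tomioka. $f$-GAN: training generative neural samplers using variational divergence minimization. In \emph{NIPS}, 2016.

\bibitem{op} M.~Ohya and D.~Petz. \emph{Quantum Entropy and Its Use}. Springer, 1993.

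\bibitem{rw} M.~Reid and R.~C. Williamson. Information, divergence and risk for binary experiments. \emph{JMLR}, 12:731--817, 2011.

\bibitem{salimans} T.~Salimans, I.~Goodfellow, W.~Zaremba, V.~Cheung, A.~Radford, and X.~Chen. Improved techniques for training GANs. In \emph{NIPS}, 2016.

\bibitem{schoenberg} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. AMS}, 44:522--536, 1938.

\end{thebibliography}

\appendix
\section*{Appendix: table of contents}

\noindent Proof of Theorem \ref{thMAIN}\hrulefill Section \ref{pMAIN}\\
Proofs of Lemma \ref{lemSHARP} and Corollaries \ref{corCHAIN}, \ref{corEX}\hrulefill Section \ref{pCOR}\\
Proofs of Theorem \ref{thPEN} and Lemma \ref{lemJS}\hrulefill Section \ref{pPEN}\\
Proof of Theorem \ref{thAPPROX}\hrulefill Section \ref{pAPPROX}\\
Proof of Theorem \ref{thENC}\hrulefill Section \ref{pENC}\\
Proof of Theorem \ref{thNOGO}\hrulefill Section \ref{pNOGO}

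\section{Proof of Theorem \ref{thMAIN}}\label{pMAIN}

Both directions rest on a comparison with the Hellinger distance.

\begin{lemma}\label{lemHELL}
There are constants $c_0,c_1>0$, depending only on $f$, such that $\varphi(a^2,b^2)\geq c_0(a-b)^2$ for all $a,b\geq0$, and
\begin{equation}\label{eqUP}
\varphi(a^2,b^2)\leq c_1G(t)(a-b)^2\qquad\text{if }a,b>0,\ t\geq2\text{ and }1/t\leq a^2/b^2\leq t.
\end{equation}
\end{lemma}
\begin{proof}
Let $a\neq b$ be positive and let $s>1$ be the larger of $a^2/b^2$ and $b^2/a^2$. By eq. \eqref{eqAB}, the ratio $\varphi(a^2,b^2)/(a-b)^2$ equals $A(s)$ or $B(s)$ divided by $(1-s^{-1/2})^2$. Both quotients tend to $2f''(1)$ as $s\downarrow1$, so they are bounded above and away from zero on $(1,2]$. For $s\geq2$, they lie between $\min\{A(2),B(2)\}$ and $G(s)/(1-2^{-1/2})^2$. Both bounds follow, since $G$ is non-decreasing and $G(2)>0$. The lower bound extends to $ab=0$ by taking limits.
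\end{proof}

\noindent\textbf{Necessity} --- Given a realization, let $\rho(\theta,\vartheta)=\sqrt{c_0}\,\|\sqrt{P_\theta}-\sqrt{P_\vartheta}\|_2$. This pseudometric is separable because $L^2(\mu)$ is, and $D\geq\rho^2$ by Lemma \ref{lemHELL}. Every $\rho$-convergent sequence has a subsequence along which the densities converge almost everywhere. Since $\varphi$ is non-negative and l.s.c., Fatou's lemma shows that $D$ is l.s.c. This proves (i).\\

\noindent\textbf{A peak and a well} --- The next Lemma is the main estimate. Its two parameters control the two slopes separately.

\begin{lemma}\label{lemPEAK}
Let $f$ be unbounded and $\eps>0$. Let $\alpha,\beta$ be Lipschitz maps from a metric space $(Z,\varrho)$ to $[0,1]$, with $\alpha\beta=0$. There is $\delta\in(0,1/2)$ such that, for all large $t$, the functions
\[
r=\delta+(1-\delta)\alpha-(\delta-t^{-1/2})\beta,\qquad P=r^2/G(t)
\]
have the following properties.
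\begin{itemize}
\item[(a)] If $\alpha(x)\beta(y)=\beta(x)\alpha(y)=0$, then $\varphi(P(x),P(y))\leq\eps\varrho(x,y)^2$.
\item[(b)] If $\alpha(x)\beta(y)>0$, then $\varphi(P(x),P(y))\leq A(t)/G(t)$ and $\varphi(P(y),P(x))\leq B(t)/G(t)$. Both are equalities when $\alpha(x)=\beta(y)=1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Lambda$ be a Lipschitz constant of $\alpha$ and $\beta$. Take $t>\delta^{-2}$, so that $t^{-1/2}\leq r\leq1$. Recall that $\varphi$ is homogeneous of degree one.

In case (a), either $\alpha(x)=\alpha(y)=0$ or $\beta(x)=\beta(y)=0$. In the first situation, $|r(x)-r(y)|\leq\delta\Lambda\varrho(x,y)$, and ineq. \eqref{eqUP} gives
\[
\varphi(P(x),P(y))\leq c_1\delta^2\Lambda^2\varrho(x,y)^2.
\]
This bound does not depend on $t$, and we choose $\delta$ with $c_1\delta^2\Lambda^2\leq\eps$. In the second situation, $r(x),r(y)\in[\delta,1]$, and ineq. \eqref{eqUP} gives
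\[
\varphi(P(x),P(y))\leq c_1\frac{G(\delta^{-2})}{G(t)}\Lambda^2\varrho(x,y)^2.
\]
The coefficient is at most $\eps$ for large $t$, because $f$ is unbounded.

In case (b), $P(y)\leq P(x)\leq1/G(t)$ and $P(x)/P(y)\leq t$. The last two inequalities are equalities when $\alpha(x)=\beta(y)=1$. Eq. \eqref{eqAB} gives the claim.
\end{proof}

\noindent\textbf{Blocks} --- Until the last step, $(\Theta,\rho)$ is a compact metric space. A \emph{block} is a family of positive functions $P_\theta(x)$ on a finite set or on a finite union of circles, jointly continuous in $(\theta,x)$, whose \emph{mass} $\int P_\theta$ does not depend on $\theta$. Its \emph{kernel} is the continuous function
\[
k(\theta,\vartheta)=\int\varphi(P_\theta,P_\vartheta).
\]
Multiplying a block by a positive number multiplies its mass and kernel by that number. Placing blocks on disjoint sample spaces adds their masses and kernels. We treat two cases together:
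\begin{itemize}
\item[(O)] $f$ is one-sided, and all blocks are on finite sets;
\item[(S)] $f$ is unbounded, all blocks are on circles, and all kernels and target functions are symmetric.
\end{itemize}
Write $[U,V]=1_{U\times V}$ in case (O), and $[U,V]=1_{U\times V}+1_{V\times U}$ in case (S).

\begin{lemma}\label{lemRECT}
Let $U,V\subseteq\Theta$ be open sets at positive distance. Let $U_0\subseteq U$ and $V_0\subseteq V$ be non-empty and compact. For every $\eps>0$, there is a block of mass at most $\eps$ with
\[
\tfrac18[U_0,V_0]\leq k\leq[U,V]+\eps\rho^2.
\]
\end{lemma}
\begin{proof}
Choose Lipschitz $\alpha,\beta:\Theta\to[0,1]$ that equal $1$ on $U_0,V_0$ and vanish outside $U,V$, respectively. Let $\Lambda$ be a Lipschitz constant of both.

\emph{Case (O).} Suppose first that $A/B$ is unbounded. Take $r$ from Lemma \ref{lemPEAK} with error $\eps/2$. Use two atoms, with masses $r^2/G(t)$ and $(2-r^2)/G(t)$. There are arbitrarily large $t$ with
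\[
B(t)/G(t)\leq\min\{1/2,\ \eps\operatorname{dist}(U,V)^2/2\}.
\]
For these $t$, Lemma \ref{lemPEAK} shows that the first atom contributes at least $1/2$ on $U_0\times V_0$, and at most $1_{U\times V}+\eps\rho^2/2$ everywhere. The function $\sqrt{2-r^2}$ is $2\Lambda$-Lipschitz with values in $[1,\sqrt2]$. By ineq. \eqref{eqUP}, the second atom contributes at most $4c_1\Lambda^2G(2)\rho^2/G(t)$. This coefficient and the mass $2/G(t)$ tend to zero, so a large $t$ works. If instead $B/A$ is unbounded, exchange the roles of $\alpha$ and $\beta$.

\emph{Case (S).} On the circle $\RR/\mathbb Z$, let $|x|$ be the distance to $0$. Apply Lemma \ref{lemPEAK}, with error $\eps'$, to
\[
\alpha_0(x)=\min\{1,(2-16|x|)_+\},\qquad\beta_0(x)=\alpha_0(x-1/2).
\]
The resulting $P$ is even. Substituting $-x$ for $x$ shows that
\[
\psi(h)=\int\varphi(P(x),P(x+h))\,dx
\]
is even as well. A point where $\alpha_0>0$ and a point where $\beta_0>0$ are more than $1/4$ apart. Hence $\psi(h)\leq\eps'h^2$ for $|h|\leq1/4$, and $\psi(h)\leq1+\eps'h^2$ for $|h|\leq1/2$. The arcs $\{\alpha_0=1\}$ and $\{\beta_0=1\}$ are antipodal and have length $1/8$, so
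\[
\psi(1/2)\geq\frac{A(t)+B(t)}{8G(t)}=\frac18.
\]

Let $s=(\alpha-\beta)/4$ and $P_\theta(x)=P(x-s(\theta))$. This block has mass at most $1/G(t)$ and the symmetric kernel $\psi(s(\theta)-s(\vartheta))$. The number $|s(\theta)-s(\vartheta)|$ equals $1/2$ on $U_0\times V_0$. It is at most $1/4$ outside $(U\times V)\cup(V\times U)$, and at most $\min\{1/2,\Lambda\rho/2\}$ everywhere. Take $\eps'$ small and $t$ large.
\end{proof}

\begin{lemma}\label{lemCONT}
Let $F\geq0$ be continuous on $\Theta^2$ and zero near the diagonal. For every $\eps>0$, there is a block of mass at most $\eps$ with $F/8-\eps\leq k\leq F+\eps\rho^2$.
\end{lemma}
\begin{proof}
Choose $d_0>0$ such that $F=0$ on $\{\rho\leq3d_0\}$, and let $\gamma>0$. Take a finite continuous partition of unity $(h_i)$ whose supports have diameter at most $d_0$, and points $z_i\in\operatorname{supp}h_i$. If the supports are small enough, then
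\[
\sum_{i,j}F(z_i,z_j)h_i(\theta)h_j(\vartheta)
\]
is uniformly within $\gamma$ of $F$. In each non-zero term, the two supports are at distance at least $d_0$.

Fix an integer $N$. For each such term and all $1\leq a,b\leq N$, put
\begin{align*}
U_0&=\{h_i\geq a/N\},&U&=\{h_i>(a-1)/N\},\\
V_0&=\{h_j\geq b/N\},&V&=\{h_j>(b-1)/N\}.
\end{align*}
Give this choice the weight $F(z_i,z_j)/N^2$ in case (O), and half of that in case (S). The averages over $a$ of $1_{U_0}$ and $1_U$ are $\lfloor Nh_i\rfloor/N$ and $\lceil Nh_i\rceil/N$. So for large $N$, the weighted sum of the $[U_0,V_0]$ and the weighted sum of the $[U,V]$ are both within $2\gamma$ of $F$. Both vanish on $\{\rho<d_0\}$.

Add the blocks of Lemma \ref{lemRECT} with these weights, omitting those with $U_0$ or $V_0$ empty. If none remains, use a constant block. The blocks are finitely many, so their total mass can be made at most $\eps$ and their total error at most $\eps\rho^2/2$. Then
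\[
(F-2\gamma)/8\leq k\leq F+2\gamma\rho^2/d_0^2+\eps\rho^2/2,
\]
and a small $\gamma$ gives the claim.
\end{proof}

\noindent\textbf{Exact exhaustion} --- We now remove the errors.

\begin{lemma}\label{lemEXH}
Every l.s.c. distortion $D\geq\rho^2$ on the compact space $\Theta$ is the sum of the kernels of a sequence of blocks of total mass one.
\end{lemma}
\begin{proof}
We may assume that $\Theta$ has at least two points. First let $R$ be a finite continuous distortion with $R\geq c\rho^2$ for some $c>0$. Let $M=\max R$ and $F=(R-M/2)_+$. Then $F$ vanishes near the diagonal. Since $\rho$ is bounded,
\[
R-F=\min\{R,M/2\}\geq c'\rho^2\qquad\text{for some }c'>0.
\]
Apply Lemma \ref{lemCONT} with any $\eps\leq\min\{c'/2,M/32\}$. The continuous distortion $R-k$ satisfies
\[
\frac{c'}2\rho^2\ \leq\ R-k\ \leq\ R-\frac F8+\eps\ \leq\ \frac{31}{32}M.
\]
So the step can be repeated on $R-k$, and the remainders tend uniformly to zero. The mass at each step is as small as we like. Thus $R$ is the sum of the kernels of a sequence of blocks of arbitrarily small total mass.

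The function $D-\rho^2/2$ is non-negative and l.s.c., so it is an increasing limit of finite non-negative continuous functions. In case (S), we average these with their transposes. Taking differences gives $D-\rho^2/2=\sum_{j\geq1}F_j$, where each $F_j\geq0$ is continuous and zero on the diagonal. Apply the first part to each $R_j=F_j+2^{-j-1}\rho^2$, using mass at most $2^{-j-1}$. We have $\sum_jR_j=D$. One more block, independent of $\theta$, brings the total mass to one.
\end{proof}

\noindent\textbf{Arbitrary parameter sets} --- Let $D$ have an anchor $\rho$, and let $(z_j)_{j\geq1}$ be dense in $\Theta$. Define
\[
\Phi(\theta)=\big(2^{-j}\min\{1,\rho(\theta,z_j)\}\big)_{j\geq1}\in\ell^\infty.
\]
This map is $1$-Lipschitz, and its image has compact closure $K$. Moreover, $\Phi(\theta_n)\to\Phi(\theta)$ implies $\rho(\theta_n,\theta)\to0$, as one sees by taking $z_j$ close to $\theta$. On $K^2$, let
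\[
\bar D(x,y)=\sup_{\delta>0}\ \inf\{D(\theta,\vartheta):\|\Phi(\theta)-x\|<\delta,\ \|\Phi(\vartheta)-y\|<\delta\}.
\]
This function is l.s.c., vanishes on the diagonal, is at least $\|x-y\|^2$, and is symmetric if $D$ is. Since $D$ is l.s.c. for $\rho$, we have $\bar D(\Phi(\theta),\Phi(\vartheta))=D(\theta,\vartheta)$.

Apply Lemma \ref{lemEXH} to $\bar D$, place the blocks on disjoint sample spaces, and compose with $\Phi$. The result realizes $D$. In case (O), the sample space is countable, which proves (ii). In case (S), it is a countably infinite union of circles. Identifying these with the intervals $[n,n+1)$, $n\in\mathbb Z$, proves (iii).\qed

\section{Proofs of Lemma \ref{lemSHARP} and Corollaries \ref{corCHAIN}, \ref{corEX}}\label{pCOR}

\noindent\textbf{Lemma \ref{lemSHARP}} --- The ratio $A/B$ tends to $1$ as $t\downarrow1$. If $f$ is not one-sided, $A/B$ and $B/A$ are therefore bounded on $(1,\infty)$ by some constant $K$. By eq. \eqref{eqAB}, $I_f(\PP\|\QQ)\leq KI_f(\QQ\|\PP)$ for all $\PP,\QQ$. But
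\[
\frac{D_{\exp}(0\|t)}{D_{\exp}(t\|0)}=\frac{1+(t-1)e^t}{e^t-1-t}\longrightarrow\infty\qquad(t\to\infty).
\]
If $f$ is not unbounded, then $I_f\leq\sup G<\infty$, whereas $(\theta-\vartheta)^2$ is unbounded.\qed\\

\noindent\textbf{Corollary \ref{corCHAIN}} --- Any anchor $\rho$ satisfies $\rho\leq\rho_D$, by the triangle inequality. If $\rho(\theta,\vartheta)=0$, lower semicontinuity gives $D(\theta,\vartheta)\leq D(\theta,\theta)=0$, so $\theta=\vartheta$. The condition is thus necessary. Conversely, suppose $\rho_D$ is a metric. Since $\rho_D^2\leq D$, the identity map from $\Theta$ to $(\Theta,\rho_D)$ is continuous. By compactness it is a homeomorphism, so $\rho_D$ is an anchor.\qed\\

\noindent\textbf{Corollary \ref{corEX}} --- For (i), choose a countable base of open balls $B(z_j,r_j)$ in the domain such that $C$ is $m_j$-strongly convex on the $j$th ball. Let $u_j(\theta)=(r_j-|\theta-z_j|)_+$. Parameterize the segment from $\vartheta$ to $\theta$ by arclength $s\in[0,S]$, and let $g(s)$ be the value of $C$ along it. The segment meets the $j$th ball in an interval $I$ of length at least $|u_j(\theta)-u_j(\vartheta)|$. Hence
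\[
D_C(\theta\|\vartheta)=\int_0^S(S-s)\,dg'(s)\geq m_j\int_I(S-s)\,ds\geq\frac{m_j}2|u_j(\theta)-u_j(\vartheta)|^2.
\]
Let $\rho(\theta,\vartheta)=\sup_j\min\{1,\sqrt{m_j/2}\}\,|u_j(\theta)-u_j(\vartheta)|$. Then $\rho^2\leq D_C$ and $\rho(\theta,\vartheta)\leq|\theta-\vartheta|$. A $\rho$-convergent sequence eventually lies in each ball of the base that contains its limit. So $\rho$ induces the Euclidean topology, for which $D_C$ is continuous.

For (ii), the distance is an anchor. For (iii), the trace norm divided by $\sqrt2$ is an anchor. Indeed, the trace class is separable, and the quantum relative entropy is jointly l.s.c. in trace norm and at least half the squared trace norm of the difference \cite{op}.\qed

\section{Proofs of Theorem \ref{thPEN} and Lemma \ref{lemJS}}\label{pPEN}

\noindent\textbf{Theorem \ref{thPEN}(i)} --- Suppose eq. \eqref{eqPEN} holds. The argument for Theorem \ref{thMAIN}(i) shows that $D$ is l.s.c. for the separable pseudometric
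\[
\|\sqrt{P_\theta}-\sqrt{P_\vartheta}\|_2+\|\sqrt{Q_\theta}-\sqrt{Q_\vartheta}\|_2+|J(\theta)-J(\vartheta)|.
\]
Conversely, let $D$ be l.s.c. for a separable $\rho$, and fix $\eps>0$. After truncation, $\rho\leq\sqrt\eps$. On $\Theta\times\{0,1\}$, use the pseudometric that equals $\rho$ within each copy and $\sqrt\eps$ between the copies. Define $D'=\rho^2$ within each copy, and
\[
D'((\theta,0),(\vartheta,1))=D'((\vartheta,1),(\theta,0))=D(\theta,\vartheta)+\eps.
\]
This distortion is symmetric and anchored, so Theorem \ref{thMAIN}(iii) realizes it. The two copies give the two families.\\

\noindent\textbf{An integral representation} --- We use the classical decomposition of an $f$-divergence into weighted testing errors \cite{rw}. Let $f$ be saturating. Then $\int\min\{1,s\}\,\nu(ds)<\infty$, so $g(t)=\int\min\{t,s\}\,\nu(ds)$ is finite. It satisfies $g''=-\nu$, $g(0^+)=0$ and $g(t)/t\to0$ as $t\to\infty$. Thus $f+g$ is affine, and for a constant $\kappa$ depending only on $f$,
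\begin{equation}\label{eqREP}
I_f(\PP\|\QQ)=\kappa-\int M_s(P,Q)\,\nu(ds),\qquad M_s(P,Q)=\int\min\{P,sQ\}\,d\mu.
\end{equation}
We have $0\leq M_s\leq\min\{1,s\}$. Also, in $L^2(\mu\otimes dz)$ with $z>0$,
\begin{equation}\label{eqMS}
M_s(P,Q)=\langle1_{z<P},1_{z<sQ}\rangle,\qquad\|1_{z<P}\|=1,\qquad\|1_{z<sQ}\|=\sqrt s.
\end{equation}
In a penalized realization, $J(\vartheta)=I_f(\PP_\vartheta\|\QQ_\vartheta)$, so $0\leq J\leq\kappa$.\\

\noindent\textbf{Theorem \ref{thPEN}(ii)} --- The integral in eq. \eqref{eqREP} is the inner product of $s^{1/4}1_{z<P}$ and $s^{-1/4}1_{z<sQ}$ in the separable space $L^2(\mu\otimes dz\otimes\nu)$. Both vectors have squared norm $\int\sqrt s\,\nu(ds)<\infty$. One more coordinate accounts for the bounded term $\kappa-J(\vartheta)$. This proves necessity.

For sufficiency, rescale $D$ and add two orthogonal coordinates so that all $x_\theta$ and $y_\vartheta$ are unit vectors. Following Krivine, let $\sinh\gamma=1$, let $a_j=(\gamma^{2j+1}/(2j+1)!)^{1/2}$, and put
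\[
x'_\theta=\bigoplus_{j\geq0}(-1)^ja_j\,x_\theta^{\otimes(2j+1)},\qquad y'_\vartheta=\bigoplus_{j\geq0}a_j\,y_\vartheta^{\otimes(2j+1)}.
\]
These are unit vectors with inner product $\sin(\gamma D(\theta,\vartheta))$. Let $\xi_\theta$ and $\zeta_\vartheta$ be the signs of an isonormal Gaussian process at $x'_\theta$ and $y'_\vartheta$. The Gaussian orthant formula and $\gamma<\pi/2$ give
\[
\Pr[\xi_\theta=\zeta_\vartheta=1]=\Pr[\xi_\theta=\zeta_\vartheta=-1]=\frac14+\frac{\gamma}{2\pi}D(\theta,\vartheta).
\]
Take the densities $P_\theta=1+\xi_\theta/2$ and $Q_\vartheta=1-\zeta_\vartheta/2$ on the Gaussian space. They differ exactly where $\xi_\theta=\zeta_\vartheta$, so
\[
I_f(\PP_\theta\|\QQ_\vartheta)=\big(\varphi(\tfrac32,\tfrac12)+\varphi(\tfrac12,\tfrac32)\big)\Big(\frac14+\frac\gamma{2\pi}D(\theta,\vartheta)\Big).
\]
This is a penalized realization for every $f$.\qed\\

\noindent\textbf{Lemma \ref{lemJS}} --- We use the Hilbert structure of the Jensen-Shannon divergence \cite{ft}. For $x,y\geq0$,
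\[
(x+y)\log(x+y)-x\log x-y\log y=\int_0^\infty(1-e^{-sx})(1-e^{-sy})\,\frac{ds}{s^2}.
\]
Indeed, both sides vanish on the axes and have mixed derivative $1/(x+y)$. So the vectors $a(P)=(1-e^{-sP})/s$ in $L^2(\mu\otimes ds)$ satisfy
\[
\|a(P)\|^2=2\log2,\qquad I_{\fgan}(\PP\|\QQ)=\tfrac12\|a(P)-a(Q)\|^2.
\]
Suppose $J=0$ on a segment. Then $\PP_\theta=\QQ_\theta$ there, so $D_C$ is symmetric on the segment. Parameterize it affinely by $t\in[0,1]$, and subtract an affine function so that $C(0)=C'(0)=0$. The equality $D_C(t\|0)=D_C(0\|t)$ reads $2C(t)=tC'(t)$, so $C$ is a positive multiple of $t^2$. Hence $\|a(P_t)-a(P_{t'})\|$ is a positive multiple of $|t-t'|$. The three distinct vectors at $t=0,\frac12,1$ are then collinear. They also lie on a sphere, a contradiction.\qed

\section{Proof of Theorem \ref{thAPPROX}}\label{pAPPROX}

The condition in (i) is necessary because $I_f$ is l.s.c. in $L^1$. For sufficiency, we may assume that $\mu$ is a probability measure. Fix $\eps\in(0,1)$.

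The densities form a compact subset of $L^1(\mu)$. So there is a finite partition such that each $P_\theta$ is within $\eps$ of a function that is constant on the cells. By uniform integrability, we can split from one cell a set $Z_0$ with $\sup_\theta\PP_\theta(Z_0)\leq\eps$. We obtain cells $Z_0,\dots,Z_n$, all of positive measure.

Define a Markov kernel $K$ in three steps. First, resample the point from $\mu$ conditioned on its cell. Next, if it lies in $Z_0$, resample it from $\mu$ conditioned on $Z_1$. Finally, with probability $\eps$, resample it from $\mu$ conditioned on the complement of $Z_0$. Each step moves the density by at most $2\eps$, so $\|KP_\theta-P_\theta\|_1\leq6\eps$.

The masses of $Z_1,\dots,Z_n$ under $K\PP_\theta$ are continuous in $\theta$ and bounded away from zero. Hence $k(\theta,\vartheta)=I_f(K\PP_\theta\|K\PP_\vartheta)$ is finite and continuous. By data processing, $k\leq D$. The distortion
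\[
D'=\big(D-(1-\eps)k\big)/\eps
\]
is therefore l.s.c. and at least $D$, so it is anchored. Realize it on a countable set. Replace the points of that set by $\mu$ conditioned on disjoint subsets of $Z_0$ of positive measure, and call the resulting densities $R_\theta$. The densities $(1-\eps)KP_\theta+\eps R_\theta$ are within $8\eps$ of $P_\theta$. Their two components live on disjoint sets, so their divergence is $(1-\eps)k+\eps D'=D$.

For (ii), use a Lipschitz partition of unity on $\Theta$ to replace the vector of cell masses of $K\PP_\theta$ by a uniformly close Lipschitz one. Its entries remain bounded away from zero. By ineq. \eqref{eqUP}, the new kernel satisfies $k\leq\lambda_0\rho^2$ for some $\lambda_0\geq1$. For $\lambda\geq\lambda_0$ we have $k\leq\lambda D$, and the preceding construction applies to $\lambda D$.\qed

\section{Proof of Theorem \ref{thENC}}\label{pENC}

\noindent\textbf{Necessity} --- The map $\PP\mapsto\enc\PP$ is weakly continuous. It is injective because $D$ is positive off the diagonal. On a Polish space, $I_f$ is jointly l.s.c. for weak convergence \cite[Section 2]{lms}, so $D$ is weakly l.s.c. The bounded Lipschitz distance between $\enc\PP$ and $\enc\QQ$ is a continuous metric on the compact space $\mathcal P(\XX)$, so it induces the weak topology. It is at most the $L^1$ distance between $\enc\PP$ and $\enc\QQ$. By the Cauchy-Schwarz inequality and Lemma \ref{lemHELL}, that distance is at most $2\sqrt{D/c_0}$. Rescaling gives $\rho$.\\

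\noindent\textbf{Sufficiency} --- Apply Lemma \ref{lemEXH} on $\Theta=\mathcal P(\XX)$. The disjoint union of the sample spaces is Polish, and the masses of the blocks do not depend on $\PP$. A countable mixture of encoders is an encoder. It is therefore enough to encode one block, normalized to mass one. Denote it by $R^0_\PP(y)$.

Let $R$ be any block of mass one, and let $\hat\PP_n$ be the empirical distribution of $n$ independent draws from $\PP$. Put
\[
(\mathcal B_nR)_\PP(y)=\EE\big[R_{\hat\PP_n}(y)\big].
\]
This is again a block of mass one. It is the output of an encoder, which reads $n$ observations and draws from $R_{\hat\PP_n}$.

We claim that $\mathcal B_nR\to R$ uniformly in $(\PP,y)$. Let $(g_i)$ be dense in the unit ball of $C(\XX)$. The metric $\sum_i2^{-i}|\int g_i\,d(\PP-\QQ)|$ induces the weak topology. In this metric, the expected distance from $\hat\PP_n$ to $\PP$ is at most $n^{-1/2}$ for every $\PP$. The claim follows because $R$ is bounded and uniformly continuous.

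Given $R^j$, which has a positive minimum, choose $n_j$ so large that
\[
R^{j+1}=2R^j-\mathcal B_{n_j}R^j
\]
is positive. Then $R^{j+1}$ is a block of mass one. By induction,
\[
R^0=\sum_{j=0}^{N-1}2^{-j-1}\mathcal B_{n_j}R^j+2^{-N}R^N.
\]
The last term has mass $2^{-N}$. So $R^0$ is the output of the encoder that picks $j\geq0$ with probability $2^{-j-1}$, reads $n_j$ observations, and draws from $R^j_{\hat\PP_{n_j}}$.\qed

\section{Proof of Theorem \ref{thNOGO}}\label{pNOGO}

We integrate both sides of eq. \eqref{eqPEN} against an oscillating function and obtain incompatible rates of decay. We use H\"ormander's estimate \cite{hormander}: if $\omega\in C_c^\infty(\RR^r\times\RR^r)$, $F$ is real and smooth, and $\det(\partial^2F/\partial u_i\partial w_j)\neq0$ on $\operatorname{supp}\omega$, then the operator on $L^2(\RR^r)$ with kernel $\omega(u,w)e^{\mathrm i\lambda F(u,w)}$ has norm $O(\lambda^{-r/2})$ as $\lambda\to\infty$.\\

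\noindent\textbf{A kink of the transport cost} --- Let $m=2r$. Place a regular $2m$-gon of side $\ell$ in a plane, inside the open cube. Label its vertices $x_1,y_1,\dots,x_m,y_m$ in cyclic order, with indices taken modulo $m$. For $i=1,\dots,r$, let $n_i$ be a unit normal, in that plane, to the side $x_{2i}y_{2i}$. Move $x_{2i}$ by $u_in_i$ and $y_{2i}$ by $w_in_i$, leaving the vertices of odd index fixed. For $u,w\in\RR^r$ near zero, let $D(u,w)$ be the value of $W_p^q$ between the uniform distributions on the $x_j$ and on the $y_j$.

An optimal coupling of these distributions can be taken to be a matching. At $u=w=0$, exactly two matchings use only sides of the polygon, and all others cost strictly more. Near zero we therefore have $D=\min\{S_1,S_2\}^{q/p}$, where
\[
S_1=\frac1m\sum_j|x_j-y_j|^p,\qquad S_2=\frac1m\sum_j|x_j-y_{j-1}|^p
\]
are smooth and positive. Let $F=S_1-S_2$, so that $F(0,0)=0$.

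Each term of $S_2$ contains only one moving point. The moving terms of $S_1$ are $m^{-1}(\ell^2+(u_i-w_i)^2)^{p/2}$. Hence
\[
\frac{\partial^2F}{\partial u_i\partial w_j}(0,0)=-\frac{p\,\ell^{p-2}}m\,\delta_{ij}.
\]
At the origin, $\partial_{u_1}S_1=0$. On the other hand $\partial_{u_1}S_2\neq0$, because consecutive sides are not parallel. So $\nabla F(0,0)\neq0$. Choose a smooth $\omega\geq0$, positive at the origin, whose support is small enough that $\nabla F\neq0$ and the mixed Hessian is invertible on it. Let $T_\lambda=\omega e^{\mathrm i\lambda F}$.

We can write $D=S_2^{q/p}-h\cdot(-F)_+$, where
\[
h=\frac qp\int_0^1\big(S_1+\tau(S_2-S_1)\big)^{q/p-1}d\tau
\]
is smooth and positive. Since $\nabla F\neq0$, the integral $\iint T_\lambda S_2^{q/p}$ decays faster than any power of $\lambda$. For the same reason, the image of the measure $\omega h\,du\,dw$ under $-F$ has a smooth, compactly supported density $b$, and $b(0)>0$. Integration by parts gives
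\[
\iint T_\lambda\,h\cdot(-F)_+=\int_0^\infty t\,b(t)e^{-\mathrm i\lambda t}\,dt=-b(0)\lambda^{-2}+O(\lambda^{-3}).
\]
Consequently,
\begin{equation}\label{eqSLOW}
\iint T_\lambda D=b(0)\lambda^{-2}+O(\lambda^{-3}).
\end{equation}

\noindent\textbf{Saturating divergences decay faster} --- Suppose that a penalized realization exists. Let $P_u$ be the density of its first family at the uniform distribution on the $x_j$. Let $Q_w$ and $J(w)$ be the density of its second family and the penalty at the uniform distribution on the $y_j$. These need not be measurable in $u$ and $w$, so we round both variables to a fine grid and denote the rounding by $[\cdot]$. Eq. \eqref{eqREP} gives
\begin{equation}\label{eqGRID}
c\,D([u],[w])=\kappa-J([w])-\int M_s(P_{[u]},Q_{[w]})\,\nu(ds).
\end{equation}
Below, $\lambda\geq1$, and $K$ denotes constants that do not depend on $\lambda$, $s$ or the grid.

Let $a(u)$ and $a'(w)$ be bounded step functions with values in a Hilbert space. Apply H\"ormander's estimate to each coordinate, on a bounded set containing the support of $\omega$, and sum with the Cauchy-Schwarz inequality. This gives
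\[
\Big|\iint T_\lambda\,\langle a(u),a'(w)\rangle\Big|\leq K\lambda^{-r/2}\sup\|a\|\,\sup\|a'\|.
\]
Since $0\leq J\leq\kappa$, the term $\kappa-J([w])$ contributes at most $K\lambda^{-r/2}$. For $M_s$, eq. \eqref{eqMS} gives the bound $K\lambda^{-r/2}\sqrt s$, and $0\leq M_s\leq\min\{1,s\}$ gives the bound $K\min\{1,s\}$. Their geometric mean, with weights $2\eta$ and $1-2\eta$, yields
\[
\Big|\iint T_\lambda\,M_s(P_{[u]},Q_{[w]})\Big|\leq K\lambda^{-r\eta}\min\{s^\eta,s^{1-\eta}\}.
\]
The right-hand side is $\nu$-integrable because $f$ is saturating. By eq. \eqref{eqGRID},
\[
\Big|\iint T_\lambda(u,w)\,D([u],[w])\,du\,dw\Big|\leq K\lambda^{-r\eta}.
\]
Since $D$ is continuous, refining the grid gives $|\iint T_\lambda D|\leq K\lambda^{-r\eta}$. As $r\eta>2$, this contradicts eq. \eqref{eqSLOW}.\qed

\end{document}
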